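\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ks}{k_n^{\star}}

\title{Consistency of the random threshold, by comparison of two windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In \cite{Keller10}, the number of non null means among $n$ independent
observations is estimated by a random threshold with a varying window, and
this estimator is shown to be consistent at the rate $\sqrt n$. We give a
short and elementary proof of this theorem. All the candidate windows contain
the smallest observations, and it follows that two windows of very different
widths cannot both fit the data well, whatever the data may be. It is then
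enough to study the true window, which is done by Kolmogorov's inequality.
The argument gives a finite sample bound, and extends to situations where
null and non null observations overlap.

\section{Introduction}

Deciding which voxels of an fMRI activation map are active amounts to
selecting the non null means in a long list of noisy observations. In
\cite{Lavielle08}, Lavielle and Lude\~na propose to do so without fixing an
error level. For each $k$, the $k$ largest observations are set aside, and a
window of fixed width, taken from the remaining ones, is compared to what
pure noise would produce. The value of $k$ giving the best fit is retained.
In Chapter~3 of Keller's thesis \cite{Keller10}, the window is extended to
all the remaining observations, and the resulting estimator is shown to be
consistent (see also \cite{Keller12}). This is the theorem we consider here.

Its proof, in Appendix~B of \cite{Keller10}, studies all the windows
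simultaneously. The criterion is split into a drift and a fluctuation. The
drift is bounded from below, and the fluctuation is handled through its
convergence to a two-parameter Gaussian process, based on a functional limit
theorem from \cite{Lavielle08}. Over-estimation and under-estimation are
separate cases. Only the first is written out, the second being the one in
which non null observations enter the window.

We replace these steps by one deterministic inequality between two windows.
Only the true window is then random in any way that matters, and there is no
drift to compute, no limit process, and no distinction of cases. The
probabilistic input reduces to two textbook facts: the independence of
exponential spacings \cite{Renyi53}, and Kolmogorov's maximal inequality.

Two of the underlying ideas are classical. Comparing the fitted model to the
true one by the triangle inequality is the usual route in minimum distance
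estimation \cite{Wolfowitz57}. That the smallest values of an exponential
sample carry information on its size, even when the scale is unknown, is the
basis of the reliability model in \cite{Jelinski72} (see also
\cite{Finkelstein99}). Our contribution is to combine them into an inequality
for the random threshold criterion, Lemma~\ref{lem:two} below.

The procedure and the results are stated in Section~\ref{sec:method}, and
discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:proof} contains
the complete proof of the consistency theorem, and Appendix~\ref{app:overlap}
that of its extension.

\section{Method}\label{sec:method}

The data are $y_i=\mu_i+\epsilon_i$, $1\le i\le n$, with deterministic means
$\mu_i$ and i.i.d.\ errors $\epsilon_i$. The distribution function $F$ of
$|\epsilon_i|$ is known and continuous, so that
\[
X_i=-\log\big(1-F(|y_i|)\big)
\]
is an $\mathrm{Exp}(1)$ variable whenever $\mu_i=0$.

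\subsection{The varying window procedure}\label{sec:procedure}

Given a minimal window width $\kappa_n$, the estimator in \cite{Keller10} is
obtained in four steps.

\begin{itemize}
\item[i)] Sort the transformed data, $X_{(1)}\ge\dots\ge X_{(n)}$.

\item[ii)] For $1\le k\le n-\kappa_n$, put $m=n-k$ and, for $1\le j\le m$,
\[
T_{k,j}=\sum_{i=k+1}^{k+j}X_{(i)},\qquad
Q_{k,j}=\frac jm\Big(1+\sum_{l=j+1}^{m}\frac1l\Big)\,T_{k,m}.
\]
(This is the explicit form of the conditional expectation of $T_{k,j}$ given
$T_{k,m}$, computed as if the window were an ordered exponential sample.)

\item[iii)] Measure the lack of fit of the window by
\[
\eta_k=m^{-1/2}\max_{1\le j\le m}|T_{k,j}-Q_{k,j}|.
\]

\item[iv)] Take for $\hat k_n$ any minimizer of $\eta_k$ over
$1\le k\le n-\kappa_n$.
\end{itemize}

The $\ell_p$ variants in \cite{Keller10} amount to replacing the maximum in
iii) by the mean $(m^{-1}\sum_j|T_{k,j}-Q_{k,j}|^p)^{1/p}$, with
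$1\le p<\infty$. They are all covered below, since we only use the bounds
\begin{equation}\label{eq:norms}
m^{-3/2}\sum_{j=1}^m|T_{k,j}-Q_{k,j}|\;\le\;\eta_k\;\le\;
m^{-1/2}\max_{1\le j\le m}|T_{k,j}-Q_{k,j}|.
\end{equation}
If the errors are bounded, a non null $X_i$ may be infinite; a window
containing such a value is given $\eta_k=+\infty$.

\subsection{Asymptotic properties}\label{sec:asymptotic}

The asymptotic framework is that of \cite{Lavielle08,Keller10}:

\begin{itemize}
\item[{\bf AF1}] The set $I=\{i:\mu_i\ne0\}$ has
$\ks=\lfloor t^\star n\rfloor$ elements, for a fixed $t^\star\in(0,1)$.
\item[{\bf AF2}] $\min_{i\in I}|\mu_i|\ge\alpha_n$, where
$\alpha_n\to\infty$.
\item[{\bf AF3}] $\kappa_n/n$ has a limit $c\in(0,1-t^\star)$.
\end{itemize}

In addition, $\alpha_n$ is required to be large with respect to the tail of
the errors. We state this requirement as
\begin{equation}\label{eq:tail}
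\pi_n:=\PP\Big(\max_{1\le i\le n}|\epsilon_i|\ge\alpha_n/2\Big)
\longrightarrow0.
\end{equation}

\begin{Theorem}[Consistency of the random threshold]\label{theo:main}
Assume {\bf AF1}, {\bf AF2}, {\bf AF3} and \eqref{eq:tail}. Then, for every
positive sequence $(u_n)$ with $\sqrt n\,u_n\to\infty$,
\begin{equation}\label{eq:consistency}
\PP\Big(\Big|\frac{\hat k_n}{n}-t^\star\Big|>u_n\Big)\longrightarrow0.
\end{equation}
More precisely, write $N=n-\ks$ and $h=\lfloor\kappa_n/6\rfloor$. As soon as
$6\le\kappa_n\le N<n$, we have for all $0<\lambda\le\sqrt N/2$
\begin{equation}\label{eq:finite}
\PP\Big(|\hat k_n-\ks|>16\,(n/h)^4\,\lambda\sqrt n\Big)
\le\lambda^{-2}+\pi_n.
\end{equation}
\end{Theorem}

This is proved in Appendix~\ref{app:proof}.

\paragraph{On the tail condition.}
In \cite{Keller10}, the requirement takes the form of von Mises type
conditions on the errors and a growth condition on $\alpha_n$, for which the
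reader is referred to \cite{Lavielle08}. Von Mises conditions make
$(\max_i|\epsilon_i|-a_n)/b_n$ converge in distribution, for some $a_n$ and
$b_n>0$. The growth condition, which we quote from memory, is
$(\alpha_n-2a_n)/b_n\to\infty$. Then \eqref{eq:tail} follows by tightness.

The exact wording of these conditions does not matter. The proof in
\cite{Keller10} starts from an event of probability tending to one, on which
the $N$ null errors are all smaller than $\alpha_n/2$ in absolute value. Such
an event has probability at most $(1-\pi_n)^{N/n}$, and $N/n\to1-t^\star>0$,
which forces \eqref{eq:tail}. Thus Theorem~\ref{theo:main} assumes no more
than the original statement.

\subsection{Extension to overlapping observations}

Under \eqref{eq:tail}, null and non null observations are perfectly separated
with high probability. The behavior of $\hat k_n$ without separation is raised
as a question at the end of Chapter~3 of \cite{Keller10}. The same proof gives
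a partial answer.

\begin{Theorem}[Consistency without separation]\label{theo:overlap}
Assume only {\bf AF1}, {\bf AF2} and {\bf AF3}.
\begin{itemize}
\item[a)] However slowly $\alpha_n$ tends to infinity, $\hat k_n/n\to t^\star$
in probability.
\item[b)] If the errors are $\mathcal N(0,1)$ and
$\alpha_n\ge2\sqrt{\log n}$, then \eqref{eq:consistency} holds.
\end{itemize}
\end{Theorem}

This is proved in Appendix~\ref{app:overlap}. For comparison, with
$\mathcal N(0,1)$ errors, \eqref{eq:tail} requires
$\alpha_n\ge(2\sqrt2-o(1))\sqrt{\log n}$.

\section{Discussion}\label{sec:discussion}

The varying window was introduced to avoid a tuning parameter. It also
simplifies the theory, because it makes the windows nested. The lower end of
the sample is common to all of them, and is enough to tell two widths apart.
In particular, the values of the non null observations never appear in the
proof of Theorem~\ref{theo:main}.

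The constant in \eqref{eq:finite} has not been optimized, and is too large for
numerical use. We have not addressed the fixed window procedure of
\cite{Lavielle08}, nor the separate statement in \cite{Keller10} on errors
with an unknown parameter. In the first case two windows may be disjoint, and
in the second they use different transforms of the data, so that
Lemma~\ref{lem:two} does not apply as it stands. Bounded signal to noise
ratios are not covered either.

\appendix

\section{Proof of the consistency theorem}\label{app:proof}

We read the sample from the bottom. Let $x_1\le\dots\le x_n$ be the $X_i$'s in
increasing order, so that the window of width $m=n-k$ consists of
$x_1,\dots,x_m$. Set
\[
S_r=x_1+\dots+x_r,\qquad \bar x_m=\frac{S_m}{m},\qquad
L_m(r)=\sum_{i=0}^{r-1}\frac{r-i}{m-i},
\]
empty sums being zero. For $r=m-j$ we have
$L_m(r)=r-j\sum_{l=j+1}^m1/l$, hence $Q_{k,j}=S_m-\bar x_mL_m(r)$. Since
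$T_{k,j}=S_m-S_r$,
\begin{equation}\label{eq:residual}
T_{k,j}-Q_{k,j}=\bar x_mL_m(r)-S_r=:D_m(r),\qquad 0\le r<m.
\end{equation}
The point of this rewriting is that $S_r$ does not depend on the window.

\subsection{Comparing two windows}

\begin{Lemma}\label{lem:two}
Let $h\ge1$ be an integer, and $m,N\in\{6h,\dots,n\}$ the widths of two
windows with finite entries. Then, whatever the data,
\[
\bar x_N\,|m-N|\le2\,(n/h)^4\sqrt n\;(\eta_{n-m}+\eta_{n-N}).
\]
\end{Lemma}

\paragraph{Proof.}
For $0\le r<6h$, the term $S_r$ cancels in the difference
\[
f(r):=D_m(r)-D_N(r)=\sum_{i=0}^{r-1}(r-i)\,\varphi(i),
\qquad\text{where}\quad
\varphi(t)=\frac{\bar x_m}{m-t}-\frac{\bar x_N}{N-t}.
\]
By \eqref{eq:norms}, $\sum_{r<6h}|f(r)|\le n^{3/2}(\eta_{n-m}+\eta_{n-N})$.
So for some $s\in\{0,\dots,h-1\}$,
\[
\delta:=\sum_{l=0}^5|f(s+lh)|\le\frac{n^{3/2}}{h}\,(\eta_{n-m}+\eta_{n-N}).
\]
Second differences of $f$ are weighted sums of values of $\varphi$:
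\[
f(r+h)-2f(r)+f(r-h)=\sum_{|i-r|<h}(h-|i-r|)\,\varphi(i).
\]
The weights are positive with sum $h^2$, and $\varphi$ is continuous on
$[0,6h)$. Taking $r=s+h$ and $r=s+4h$, the intermediate value theorem
therefore gives points $\xi\in[s,s+2h]$ and $\zeta\in[s+3h,s+5h]$ with
\[
|\varphi(\xi)|+|\varphi(\zeta)|\le2\delta/h^2.
\]
We now eliminate $\bar x_m$ between these two values:
\[
(m-\xi)\,\varphi(\xi)-(m-\zeta)\,\varphi(\zeta)
=\bar x_N\,(m-N)\,\frac{\zeta-\xi}{(N-\xi)(N-\zeta)}.
\]
In absolute value, the left side is at most $2n\delta/h^2$, and the right side
is at least $\bar x_N|m-N|\,h/n^2$. Hence
$\bar x_N|m-N|\le2(n/h)^3\delta$, and the lemma follows. \hfill$\square$

\subsection{The true window}

\begin{Lemma}\label{lem:true}
Let $z_1\le\dots\le z_N$ be an ordered sample of $N$ independent
$\mathrm{Exp}(1)$ variables, with average $\bar z$. There is a random variable
$M$, satisfying $\PP(M>\lambda\sqrt N)\le\lambda^{-2}$ for all $\lambda>0$,
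such that
\[
|\bar z-1|\le\frac MN\qquad\text{and}\qquad
\max_{0\le r<N}\Big|\sum_{l=1}^rz_l-\bar z\,L_N(r)\Big|\le2M.
\]
\end{Lemma}

\paragraph{Proof.}
Put $z_0=0$. The normalized spacings $e_i=(N-i)(z_{i+1}-z_i)$, $0\le i<N$, are
independent $\mathrm{Exp}(1)$ variables \cite{Renyi53}. Let
$W_l=\sum_{i<l}(e_i-1)$ and $M=\max_{l\le N}|W_l|$. Kolmogorov's inequality
gives $\PP(M>\lambda\sqrt N)\le\mathrm{Var}(W_N)/(\lambda^2N)=\lambda^{-2}$.

For $r\le N$ we have $\sum_{l=1}^rz_l=\sum_{i<r}w_ie_i$, with
$w_i=(r-i)/(N-i)$. The case $r=N$ shows that $\bar z=1+W_N/N$. For $r<N$, the
weights decrease from $w_0\le1$ to $w_r=0$, and summation by parts gives
\[
\Big|\sum_{i<r}w_i(e_i-\bar z)\Big|
=\Big|\sum_{l=1}^r(w_{l-1}-w_l)\Big(W_l-\frac lNW_N\Big)\Big|\le2M.
\]
As $\sum_{i<r}w_i=L_N(r)$, this is the second bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:main}}

Apply Lemma~\ref{lem:true} to the $N=n-\ks$ null variables $X_i$, $i\notin I$.
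Outside an event of probability at most $\lambda^{-2}+\pi_n$, we have both
$M\le\lambda\sqrt N$ and $\max_i|\epsilon_i|<\alpha_n/2$. The null $|y_i|$'s
then lie below $\alpha_n/2$ and the others above, so that $x_l=z_l$ for
$l\le N$. By Lemma~\ref{lem:true}, \eqref{eq:norms} and \eqref{eq:residual},
and since $\ks$ is among the candidates,
\[
\bar x_N\ge1-\lambda/\sqrt N\ge1/2,\qquad
\eta_{\hat k_n}\le\eta_{\ks}\le2\lambda.
\]
Lemma~\ref{lem:two} with $m=n-\hat k_n$ now yields
$|\hat k_n-\ks|\le16(n/h)^4\lambda\sqrt n$, which proves \eqref{eq:finite}.

Finally, fix $\lambda>0$. By {\bf AF1} and {\bf AF3}, \eqref{eq:finite} applies
for large $n$, with $n/h\to6/c$ and $|\ks-nt^\star|\le1$. Since
$\sqrt n\,u_n\to\infty$, the upper limit of the probability in
\eqref{eq:consistency} is at most $\lambda^{-2}$, and $\lambda$ is arbitrary.
\hfill$\square$

\section{Proof of the extension to overlapping observations}
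\label{app:overlap}

We keep the above notation. Without separation, we still have $x_l\le z_l$ for
$l\le N$, because the $z_l$'s are a subsample of the $x_l$'s. Let
$R=\sum_{l\le N}(z_l-x_l)$. Replacing $z$ by $x$ lowers each of the two terms
of $D_N(r)$ by an amount lying in $[0,R]$, since $0\le L_N(r)\le N$. By
Lemma~\ref{lem:true}, it follows that $\eta_{\ks}\le(2M+R)/\sqrt N$ and
$\bar x_N\ge1-(M+R)/N$. For large $n$, Lemma~\ref{lem:two} thus gives
\[
\Big(1-\frac{M+R}{N}\Big)\,|\hat k_n-\ks|\le4\,(n/h)^4\sqrt{n/N}\;(2M+R).
\]
Since $M/\sqrt n$ is bounded in probability, it suffices by Markov's inequality
to show that $\EE R=o(n)$ in case a), and $\EE R=O(\sqrt n)$ in case b).

Let $J$ be the set of indices of the $N$ smallest $X_i$'s. The sets
$I^c\setminus J$ and $I\cap J$ have the same size, so that for any $\tau>0$,
\[
R=\sum_{i\in I^c\setminus J}(X_i-\tau)+\sum_{i\in I\cap J}(\tau-X_i).
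\]
Bounding each term by its positive part, and using
$\EE(X_i-\tau)_+=e^{-\tau}$ for $i\notin I$, we get
\begin{equation}\label{eq:overlap}
\EE R\le Ne^{-\tau}+\sum_{i\in I}\EE(\tau-X_i)_+.
\end{equation}

\paragraph{Case a).}
Fix $\tau$, and choose $q$ with $F(q)\ge1-e^{-\tau}$. For $i\in I$, the
inequality $X_i<\tau$ implies $|y_i|<q$, hence $|\epsilon_i|>\alpha_n-q$. By
\eqref{eq:overlap},
\[
\EE R/n\le e^{-\tau}+\tau\,\PP(|\epsilon_1|>\alpha_n-q).
\]
Letting $n\to\infty$, then $\tau\to\infty$, gives $\EE R=o(n)$.

\paragraph{Case b).}
Take $q=\sqrt{\log n}$ and $\tau=q^2/2$. The Gaussian bound
$1-F(t)\le e^{-t^2/2}$ shows that $X_i\ge y_i^2/2$. For $i\in I$ we also have
$|y_i|\ge2q-|\epsilon_i|$, so that
$(\tau-X_i)_+\le q\,(q-|y_i|)_+\le q\,(|\epsilon_i|-q)_+$. Consequently,
\[
\EE(\tau-X_i)_+\le q\int_q^\infty e^{-t^2/2}\,dt\le e^{-q^2/2}=n^{-1/2},
\]
and \eqref{eq:overlap} gives $\EE R\le\sqrt n$. \hfill$\square$

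\end{document}
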